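# Avalanche sizes in time-dependent branching processes: indistinguishable oscillations and invisible noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oscillating neuronal avalanches have been modelled by a binary branching process with a constant branching rate and a periodic extinction rate. We ask how much of the extinction rate can be recovered from the distribution of the avalanche size, the total number of particles, when avalanches start at a random phase. For smooth, positive, periodic rates at or below criticality we give a complete answer. The size distribution determines the frequency and the distance to criticality, in units of the branching rate. The waveforms that share it form a torus, in bijection with an isospectral torus of the Korteweg–de Vries equation. Only constant rates and an explicit elliptic family are determined up to a time shift, and for a sinusoidal rate the torus is infinite-dimensional. For continuous stationary random rates with finite positive and negative moments, the distance to criticality is determined within the class of rates whose increments are smaller than Brownian in fourth moment. This threshold is sharp: we construct diffusing extinction rates, arbitrarily far below criticality, whose size distribution is exactly that of the critical branching process.

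## I. Introduction

Multielectrode recordings of the cortex show bursts of activity separated by silence, known as *neuronal avalanches*. Their most studied observable is the *size*, the number of signals in a burst. Size histograms are close to a power law with exponent $-3/2$ [1], as in a critical branching process [2, 3], and this agreement is a main piece of evidence for criticality in the brain.

The same recordings contain oscillations, which leave humps in the mean temporal profile of the avalanches [4]. Pausch, Garcia-Millan and Pruessner [5] explained these humps with a branching process whose extinction rate varies sinusoidally. They calculated moments, the covariance, the survival probability and the avalanche shape, and they suggested randomly fluctuating rates as a subject for further study. They did not calculate the size distribution.

A size histogram keeps no record of time, and it usually pools avalanches that started at all phases of the oscillation. What does it still know about the extinction rate? Can two different brain waves produce the same histogram? Can a modulation leave no trace in it at all?

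We answer these questions for the exact size distribution. For smooth, positive, periodic rates at or below criticality, we find every other smooth periodic rate with the same distribution. The frequency can always be recovered, but the waveform can be recovered only in exceptional cases, and the sinusoid of [5] is not one of them. A non-constant smooth oscillation never has the size distribution of a constant rate at or below criticality. Noise can have it: an explicit diffusion gives exactly the critical size distribution at any prescribed distance below criticality.

The study of birth and death with time-dependent rates, including periodic rates and the cumulative population, goes back to Kendall [6]. Whether such rates can be identified has been examined in phylogenetics [7, 8], where the data are dated trees. In neuroscience, power laws are known to arise without criticality under a varying drive [9, 10]. Since Kesten, Kozlov and Spitzer [11] it has also been known that a random environment can give a subcritical branching process a power-law size tail, whose exponent may equal the critical one. These results on sizes concern exponents, whereas we require equality of the probability of every size. We are not aware of earlier work on that problem.

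Our tools come from the spectral theory of Schrödinger operators. We use the relation between averaged Riccati solutions and Floquet exponents [12], the isospectral theory of Hill's equation [13–17], and the Miura maps between three integrable equations [18–20]. The diffusion is built on a known feature of disordered supersymmetric quantum mechanics, where at one value of the drift the density of states equals that of a free particle [21–23]; see also [24]. What we add is the correspondence between extinction rates and potentials, the resulting classification, the diffusion itself, and the estimate that locates the threshold of roughness.

The model is defined in Sec. II. Oscillating rates are treated in Sec. III and fluctuating rates in Sec. IV, followed by a discussion in Sec. V. The proofs are in the appendices.

## II. Model

Each particle splits into two with rate $q_2$ and goes extinct with rate $\epsilon(t)$. An avalanche starts from one particle, and $N(t)$ is the particle number. The size $S$ is the total number of particles that ever exist, that is, one plus the number of branching events. If particles are active electrodes, $S$ counts activations. It is not the time integral of $N$, which is also used as a measure of size.

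Changing the unit of time does not change $S$, so only ratios of rates can be recovered. We set $q_2=1$ throughout.

A *modulation* is a stationary process $\epsilon(t)$, $t\in\mathbb R$, with continuous positive paths, such that $\epsilon$ and $1/\epsilon$ have finite moments of all orders. Averages over it are written $\langle\cdot\rangle$. A positive periodic function becomes a modulation when its phase is drawn uniformly, and $\langle\cdot\rangle$ is then the average over a period. The *size distribution* is the law of $S$ for an avalanche started at time $0$, averaged over the modulation.

As in [5], the distance to criticality is measured by the *mass*

$$r=\langle\epsilon\rangle-1. \tag{1}$$

Given the rate, the expected particle number is $e^{-\rho(t)}$, where $\rho(t)=\int_0^t(\epsilon-1)\,dt'$. For an ergodic modulation $\rho(t)/t\to r$ almost surely, so the process is subcritical for $r>0$ and critical for $r=0$. The rate studied in [5] is

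$$\epsilon(t)=1+r-a\sin(\nu t), \tag{2}$$

where $a=As$ in the notation of that paper. A constant rate gives the *standard* branching process. At criticality its size distribution is

$$\mathbb P(S=n)=\frac{4^{-n}}{2n-1}\binom{2n}{n},\qquad \mathbb E[z^S]=1-\sqrt{1-z}. \tag{3}$$

For $0<z<1$, let $F(t,z)$ be the expectation of $z^S$, given $\epsilon$, for an avalanche started at time $t$, with $z^\infty=0$. We write

$$\lambda=1-z,\qquad u=1-F,\qquad G(z)=\langle F\rangle,\qquad U(\lambda)=\langle u\rangle=1-G(z).$$

The function $u$ solves the Riccati equation

$$\dot u=u^2+(\epsilon-1)u-\lambda\epsilon . \tag{4}$$

Both $u$ and $U$ extend analytically to $\operatorname{Re}\lambda>0$ (App. A1). Knowing the size distribution is therefore the same as knowing $U(\lambda)$ for all $\lambda>0$. We also use the variables

$$y=\sqrt\epsilon,\qquad \theta=\log y .$$

## III. Oscillating Rates

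In this section, an *oscillation* is a positive periodic $C^\infty$ rate, possibly constant.

### A. Size Distribution

To an oscillation of period $P$ we associate a new clock $x$ and a potential $V$,

$$x=\int_0^t\sqrt{\epsilon}\,dt',\qquad W=\sinh\theta-\tfrac12\theta_x,\qquad V=W^2-W_x . \tag{5}$$

As a function of $x$, the potential has period $L=P\langle\sqrt\epsilon\rangle$. The Hill operator

$$H=-\partial_x^2+V=(-\partial_x+W)(\partial_x+W)$$

is non-negative. Its spectrum consists of bands separated by gaps, which are numbered $1,2,\dots$ and may be open or closed. Let $g\le\infty$ be the number of open gaps, $\Delta(E)$ the trace of the monodromy matrix of $H\psi=E\psi$, and $\mathcal N(E)$ the integrated density of states.

**Theorem 1.** *For an oscillation with $r\ge0$,*

$$\Delta(z-1)=2\cosh\!\Big[P\Big(1+\frac r2-G(z)\Big)\Big], \tag{6}$$

$$\mathbb P(S=n)=\frac{\langle\sqrt\epsilon\rangle}{n}\int_0^\infty\frac{d\mathcal N(E)}{(1+E)^n}. \tag{7}$$

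*If $r=0$, then as $n\to\infty$,*

$$\mathbb P(S=n)\sim\sqrt{\frac{\langle e^{\rho}\rangle\langle e^{-\rho}\rangle}{4\pi}}\;n^{-3/2}, \tag{8}$$

*where the averages are over one period of $\rho$.*

By Eq. (7), $\mathbb P(S=n)$ decreases in $n$, so the humps of the avalanche shape have no counterpart in the size histogram. For the critical sinusoid, Eq. (8) says that the oscillation multiplies the tail by the modified Bessel function $I_0(a/\nu)$.

### B. Oscillations with the Same Size Distribution

Let $\mathcal I(\epsilon)$ be the set of all oscillations, of any period and any mass, with the same size distribution as $\epsilon$. We give it the topology of uniform convergence. It always contains the time shifts of $\epsilon$. Let $\operatorname{Iso}(V)$ be the set of real $L$-periodic potentials with the same function $\Delta$ as $V$.

**Theorem 2.** *Let $\epsilon$ be an oscillation with $r\ge0$.*

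*(a) All members of $\mathcal I(\epsilon)$ have the same mass and the same periods.*

*(b) The map (5) is a homeomorphism from $\mathcal I(\epsilon)$ onto $\operatorname{Iso}(V)$. Hence $\mathcal I(\epsilon)$ is a torus of dimension $g$.*

*(c) $\mathcal I(\epsilon)$ contains only the time shifts of $\epsilon$ if and only if $\epsilon$ is constant or $y=\sqrt\epsilon$ oscillates between $y_2$ and $y_3$ according to*

$$\dot y^2=y^2(y-y_1)(y-y_2)(y-y_3)(y-y_4), \tag{9}$$

*for some $0<y_1<y_2<y_3<y_4$ with $y_1y_2y_3y_4=1$.*

The solutions of Eq. (9) are elliptic functions of the clock $x$.

The main step of the proof is that the map (5) can be inverted. Every smooth periodic potential with $H\ge0$ comes from exactly one oscillation with $r\geq0$. In particular, no point of the torus is lost through the requirement that an extinction rate be positive.

One can move along the torus by solving the Calogero–Degasperis–Fokas equation [19, 20] in an auxiliary parameter $\sigma$,

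$$\partial_\sigma\theta=\mathcal K[\theta]:=\theta_{xxx}-\tfrac12\theta_x^3-6\sinh^2\!\theta\;\theta_x . \tag{10}$$

A smooth periodic solution that starts with $r\ge0$ conserves every probability $\mathbb P(S=n)$, and the rates in Eq. (9) are its travelling waves (App. B4).

### C. The Sinusoidal Rate

**Theorem 3.** *Let $\epsilon$ be the rate (2), with $r\ge0$, $\nu>0$ and $0<|a|<1+r$. At most one gap of $H$ is closed, and none is closed if $r=0$. Hence the oscillations with the same size distribution form an infinite-dimensional torus.*

At every such amplitude and frequency, the model of [5] can thus be deformed in infinitely many independent ways without any change in its size distribution.

## IV. Fluctuating Rates

### A. Rates Smoother than Brownian Motion

We call a modulation *regular* if

$$\big\langle(\epsilon(t)-\epsilon(0))^4\big\rangle=o(t^2)\qquad\text{as }t\to0. \tag{11}$$

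Oscillations are regular. So is the exponential of a stationary Gaussian process with local Hurst exponent above $1/2$. No ergodicity or Markov property is required.

**Theorem 4.** *For every modulation,*

$$\langle\sqrt\epsilon\rangle=\lim_{k\to\infty}\frac{U(k^2)}{k},\qquad r\ \ge\ 2\big(k\langle\sqrt\epsilon\rangle-U(k^2)\big)\quad\text{for all }k>0. \tag{12}$$

*For a regular modulation, the right-hand side of the inequality tends to $r$ as $k\to\infty$. Hence two regular modulations with the same size distribution have the same mass, and no modulation with that distribution has a smaller mass.*

### B. Invisible Noise

The conclusion that the masses agree fails if $o(t^2)$ is replaced by $O(t^2)$ in Eq. (11). For $r>0$, consider the Itô equation

$$dy=y\,(1+3ry-y^2)\,dt+2\sqrt r\,y^{3/2}\,dB, \tag{13}$$

where $B$ is a standard Brownian motion.

**Theorem 5.** *For every $r>0$, Eq. (13) has a positive, stationary, ergodic solution, and $\epsilon=y^2$ is a modulation with the following properties.*

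*(a) Its mass is $r$, and $\langle(\epsilon(t)-\epsilon(0))^4\rangle=O(t^2)$.*

*(b) Its size distribution is exactly the critical distribution (3).*

*(c) Its survival probability, averaged over the modulation, satisfies $\mathbb P(N(t)>0)\le Ce^{-ct}$ for some $C,c>0$ depending on $r$.*

For comparison, the standard critical process survives until time $t$ with probability $1/(1+t)$. The last result lists all the masses compatible with a standard size distribution.

**Corollary 6.** *Let $r_0\ge0$. A modulation with the size distribution of the standard process of mass $r_0$ has mass*

$$r=r_0+\operatorname{Var}\sqrt\epsilon . \tag{14}$$

*If it is regular, it equals the constant $1+r_0$. Without regularity, every $r\ge r_0$ is attained by an ergodic modulation.*

## V. Discussion and Conclusion

For stochastic processes, the main observation is that the phase-averaged generating function of the size is a Floquet exponent. Together with the invertibility of the map (5), this turns the identification of an oscillation from sizes into the inverse spectral problem for Hill's equation. The size distribution fixes the band edges and loses one angle for each open gap.

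For neuronal avalanches, the results show what a size histogram can establish within this model. If the modulation is known to be regular, the exact distribution (3) implies that the rate is constant and critical. If the rate may diffuse, the same distribution is compatible with every mass $r\ge0$, and no number of independently sampled sizes can tell these cases apart. Durations do distinguish the diffusion of Theorem 5 from the standard critical process.

Our results concern exact distributions. Eq. (12) involves an analytic continuation, and we make no claim about stable estimation from finite data. We have also not estimated how far apart the members of a torus are. In future work, it would be interesting to treat the time integral of $N$, and to decide whether sizes and durations together determine an oscillation up to a time shift.

## Appendix A: The generating function

### 1. Riccati equation

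**Lemma A1.** *For every modulation, $u(t,\lambda)$ extends analytically to $\operatorname{Re}\lambda>0$ and solves Eq. (4). On compact sets of $\lambda$, both $u$ and $1/u$ are bounded by constants independent of $t$ and $\epsilon$. For $\lambda>0$, it is almost surely the only solution of Eq. (4) that is positive for all $t$.*

*Proof.* For $t\le T$, let $F_T(t,z)$ be the contribution to $F(t,z)$ of avalanches that are extinct by time $T$. Conditioning on the first event gives

$$F_T(t)=\int_t^T e^{-\int_t^{t'}(1+\epsilon)}\big(z\epsilon(t')+F_T(t')^2\big)\,dt' .$$

Hence $u_T=1-F_T$ solves Eq. (4) with $u_T(T)=1$. An avalanche that survives forever branches infinitely often, so $u_T\to u$ for $0<\lambda<1$.

In reversed time, Eq. (4) has the vector field $u(1-u)+\epsilon(\lambda-u)$. Let $\mathcal D$ be the closed complex disc with diameter $[1/M,M]$, where $M>1$, and let $\lambda$ lie in its interior. On the boundary of $\mathcal D$, the field $\lambda-u$ points strictly inwards. So does $u(1-u)$, because $v=1/u$ maps $\mathcal D$ onto itself and turns this field into $1-v$.

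The solution $u_T$ therefore exists for all $t\le T$, stays in $\mathcal D$, and is analytic in $\lambda$. These discs exhaust the right half-plane. By Vitali's theorem $u_T$ converges there to an analytic function, which obeys the stated bounds and Eq. (4), and is positive for $\lambda>0$.

Suppose that $u_1>u_2$ are two positive solutions, and let $\eta=\log(u_1/u_2)$. Then

$$\dot\eta=(u_1-u_2)\Big(1+\frac{\lambda\epsilon}{u_1u_2}\Big)\ge4\sqrt{\lambda\epsilon}\,\sinh\frac\eta2 .$$

The negative function $\log\tanh(\eta/4)$ thus has derivative at least $2\sqrt{\lambda\epsilon}$. This is impossible, since stationarity gives $\int_0^\infty\sqrt\epsilon\,dt=\infty$ almost surely. ∎

The bounds show that $U$ is analytic as well. Since $u(t)$ is a fixed functional of the path $\epsilon(t+t')$, $t'\ge0$, the pair $(\epsilon,u)$ is stationary. We repeatedly use that $\langle\dot X\rangle=0$ for a stationary $C^1$ process $X$ with $X$ and $\dot X$ integrable.

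### 2. Expansion for large $\lambda$

Let $\|\cdot\|_p$ be the $L^p$ norm with respect to $\langle\cdot\rangle$, and let $\omega(h)=\sup_{0\le t\le h}\|\epsilon(t)-\epsilon(0)\|_4$.

**Lemma A2.** *For every modulation and $k>0$,*

$$U(k^2)=k\langle y\rangle-\frac r2+R(k),\qquad R(k)\ge0. \tag{A1}$$

*There is a constant $C$, depending on the modulation, such that for $k\ge1$*

$$R(k)\le C\big(k\,\omega(1/k)^2+1/k\big). \tag{A2}$$

*Proof.* Put $\lambda=k^2$ and define $\zeta$ by $u=kye^\zeta$. Eq. (4) becomes

$$\frac{d}{dt}\log u=2ky\sinh\zeta+\epsilon-1 . \tag{A3}$$

Averaging gives $k\langle y\sinh\zeta\rangle=-r/2$. Since $e^\zeta=\cosh\zeta+\sinh\zeta$, Eq. (A1) follows with the finite, non-negative remainder

$$R=k\langle y(\cosh\zeta-1)\rangle .$$

To bound it, we smooth $\theta$ over a time $1/k$. Set

$$\bar\theta(t)=k\int_t^{t+1/k}\theta\,dt',\qquad \delta=\theta-\bar\theta,\qquad D=e^{|\delta|}-1,\qquad b=\epsilon-1-\dot{\bar\theta}.$$

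We have

$$|\theta(t)-\theta(0)|\le e^{|\theta(t)-\theta(0)|}-1\le|\epsilon(t)-\epsilon(0)|\Big(\frac1{\epsilon(t)}+\frac1{\epsilon(0)}\Big).$$

The inequalities of Jensen, Minkowski and Hölder then give

$$\|D\|_3\le C\omega(1/k),\qquad \|b\|_3\le C\big(1+k\,\omega(1/k)\big). \tag{A4}$$

The process $\xi=\zeta+\delta=\log(u/k)-\bar\theta$ is $C^1$, with $\dot\xi=2ky\sinh\zeta+b$. Let $\tau=\tanh(\zeta/2)$ and $\tilde\tau=\tanh(\xi/2)$. Stationarity of $\log\cosh(\xi/2)$ gives $\langle\tilde\tau\dot\xi\rangle=0$. Because $\tau\sinh\zeta=\cosh\zeta-1$, this can be written as

$$2R=2k\big\langle y\,(\tau-\tilde\tau)\sinh\zeta\big\rangle-\langle b\tilde\tau\rangle . \tag{A5}$$

Now

$$|\tau-\tilde\tau|=\frac{\sinh(|\delta|/2)}{\cosh(\zeta/2)\cosh(\xi/2)},\qquad \cosh\frac\xi2\ge e^{-|\delta|/2}\cosh\frac\zeta2 .$$

It follows that $|(\tau-\tilde\tau)\sinh\zeta|\le|\tau|D$ and $|\tilde\tau|\le|\tau|+D/2$. Inserting these bounds in Eq. (A5),

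$$2R\le\big\langle|\tau|(2kyD+|b|)\big\rangle+\tfrac12\langle|b|D\rangle
\le2k\langle y\tau^2\rangle+\Big\langle\frac{(2kyD+|b|)^2}{8ky}\Big\rangle+\tfrac12\langle|b|D\rangle .$$

The first term on the right is at most $R$, since $2\tau^2\le\cosh\zeta-1$. Therefore

$$R\le\frac k2\langle yD^2\rangle+\langle|b|D\rangle+\frac1{8k}\Big\langle\frac{b^2}{y}\Big\rangle .$$

Hölder's inequality and Eq. (A4) give Eq. (A2). ∎

*Proof of Theorem 4.* Continuity of the paths and finiteness of the moments imply $\omega(h)\to0$, so $R(k)=o(k)$. For a regular modulation $\omega(h)^2=o(h)$, so $R(k)\to0$. All statements now follow from Eq. (A1). ∎

## Appendix B: Derivations for oscillating rates

### 1. Facts about Hill's equation

We use the following classical results for a smooth, real, $L$-periodic potential with $H\ge0$.

**(H1)** [12, 13] The function $\Delta$ is entire, and the spectrum is $\{E\in\mathbb R:|\Delta(E)|\le2\}$. For each $\lambda\ge0$, the equation $H\psi=-\lambda\psi$ has a positive solution $\psi_\lambda$, unique up to a factor, with

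$$\psi_\lambda(x+L)=e^{-\kappa(\lambda)}\psi_\lambda(x),\qquad\kappa(\lambda)\ge0 .$$

Here $2\cosh\kappa(\lambda)=\Delta(-\lambda)$. For $\lambda>0$ one has $\kappa(\lambda)>0$ and

$$\kappa'(\lambda)=L\int\frac{d\mathcal N(E)}{E+\lambda}. \tag{B1}$$

The function $\mathcal N$ increases strictly on the bands and equals $n/L$ on the $n$-th gap. Closed gaps lie at distinct energies strictly above the bottom of the spectrum. At such an energy, all solutions are periodic or all are antiperiodic.

**(H2)** [14, 15] The set $\operatorname{Iso}(V)$ consists of smooth potentials and is invariant under the Korteweg–de Vries flow $V_\sigma=V_{xxx}-6VV_x$. In the $L^2$ topology it is homeomorphic to a product of circles, one for each open gap. The angles can be chosen so that translation by $\ell$ rotates the circle of the $n$-th gap by $2\pi n\ell/L$.

**(H3)** [16, 17] At most one gap is open if and only if $V_{xxx}-6VV_x=cV_x$ for some constant $c$.

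We write $m_\lambda=-\partial_x\log\psi_\lambda$. This function is $L$-periodic and satisfies

$$\partial_xm_\lambda=m_\lambda^2-V-\lambda,\qquad\int_0^Lm_\lambda\,dx=\kappa(\lambda). \tag{B2}$$

### 2. Size distribution

*Proof of Theorem 1.* In terms of $w=u/y$ and the clock $x$, Eq. (4) reads $w_x=w^2+2Ww-\lambda$. Hence $w+W$ is a periodic solution of the differential equation in (B2). For $\lambda=0$, so is $W$. Moreover,

$$\int_0^LW\,dx=\frac12\int_0^P(\epsilon-1)\,dt=\frac{rP}2\ge0,\qquad\int_0^Lw\,dx=PU(\lambda)>0 .$$

The uniqueness in (H1) gives

$$m_0=W,\qquad m_\lambda=W+\frac uy,\qquad\kappa(0)=\frac{rP}2,\qquad\kappa(\lambda)=P\Big(U(\lambda)+\frac r2\Big). \tag{B3}$$

This proves Eq. (6). It also shows that $U(0+)=0$, so $S$ is almost surely finite. By Eq. (B1),

$$G'(z)=\langle y\rangle\int\frac{d\mathcal N(E)}{1+E-z},$$

and expanding in $z$ gives Eq. (7).

If $r=0$, then $\rho$ is periodic, and $v=ue^{-\rho}$ satisfies $\dot v=e^\rho v^2-\lambda\epsilon e^{-\rho}$. Averaging over a period gives

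$$\langle e^\rho v^2\rangle=\lambda\langle\epsilon e^{-\rho}\rangle=\lambda\langle e^{-\rho}\rangle .$$

Hence $\int_0^P|\dot v|\,dt=O(\lambda)$, and $v=\sqrt{\lambda\langle e^{-\rho}\rangle/\langle e^\rho\rangle}+O(\lambda)$ uniformly in $t$. It follows that $U(\lambda)\sim C_0\sqrt\lambda$ as $\lambda\to0$, with $C_0^2=\langle e^\rho\rangle\langle e^{-\rho}\rangle$.

Since $\sum_{n\ge0}\mathbb P(S>n)z^n=U(1-z)/(1-z)$, Karamata's Tauberian theorem gives $\mathbb P(S>n)\sim C_0/\sqrt{\pi n}$. By Eq. (7), $\mathbb P(S=n)$ is decreasing, so the monotone density theorem gives Eq. (8). Both theorems are in [25, Sec. XIII.5]. ∎

### 3. Reconstruction of the rate from the potential

**Lemma B1.** *The map (5) is a bijection from oscillations with $r\ge0$ onto smooth periodic potentials with $H\ge0$. Its inverse is*

$$\frac1{\sqrt\epsilon}=m_1-m_0,\qquad t=\int_0^x(m_1-m_0)\,dx' . \tag{B4}$$

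*Time shifts correspond to translations, and $P$ is a period of $\epsilon$ if and only if $P\langle y\rangle$ is a period of $V$.*

*Proof.* At $\lambda=1$ we have $u=1$, so Eq. (B3) implies Eq. (B4). This proves injectivity.

Conversely, let $V$ be smooth and $L$-periodic with $H\ge0$. The Wronskian $\psi_0\psi_1(m_1-m_0)$ has derivative $-\psi_0\psi_1$ and tends to zero as $x\to\infty$. Therefore

$$m_1-m_0=\frac1{\psi_0\psi_1}\int_x^\infty\psi_0\psi_1\,dx'>0 .$$

We may thus define $\theta$ by $e^{-\theta}=m_1-m_0$. Subtracting the equations (B2) for $\lambda=1$ and $\lambda=0$ gives

$$-\theta_xe^{-\theta}=e^{-\theta}(2m_0+e^{-\theta})-1 .$$

Hence $m_0=\sinh\theta-\theta_x/2$, while $V=m_0^2-\partial_xm_0$. So Eq. (B4) defines an oscillation with potential $V$. It has period $P=\kappa(1)-\kappa(0)$ and mass $2\kappa(0)/P\ge0$. Both constructions commute with shifts, which gives the last statement. ∎

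*Proof of Theorem 2(a) and (b).* Let $\tilde\epsilon\in\mathcal I(\epsilon)$. Both rates are regular, so by Theorem 4 they have the same $r$ and the same $\langle y\rangle$. By Eq. (B3) they have the same function $\kappa/L=(U+r/2)/\langle y\rangle$. Stieltjes inversion of Eq. (B1) shows that they have the same $\mathcal N$, and hence the same open gaps.

By (H2), $\ell$ is a period of a potential exactly when $\ell\mathcal N$ is an integer on every open gap. The two potentials therefore have the same periods, and by Lemma B1 so do the two rates. This proves (a). With a common period $L$, the functions $\kappa$ agree. Hence so do the functions $\Delta$, and $\tilde V\in\operatorname{Iso}(V)$.

Conversely, every $\tilde V\in\operatorname{Iso}(V)$ is smooth and has the same spectrum as $V$. By Lemma B1 it comes from a unique oscillation of non-negative mass. By Eq. (B3) and $U(1)=1$, that oscillation has

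$$U(\lambda)=\frac{\kappa(\lambda)-\kappa(0)}{\kappa(1)-\kappa(0)},$$

which depends only on $\Delta$. It therefore lies in $\mathcal I(\epsilon)$.

It remains to check continuity. Let $\varphi_1,\varphi_2$ solve $\tilde H\varphi=-\lambda\varphi$ with initial data $(1,0)$ and $(0,1)$ at the point $x$. Then

$$m_\lambda(x)=\frac{\varphi_1(x+L)-e^{-\kappa(\lambda)}}{\varphi_2(x+L)} .$$

The denominator is positive by Sturm's separation theorem, since $\psi_\lambda$ has no zeros. Thus $m_0$ and $m_1$, and with them the rate (B4), depend continuously on $\tilde V\in\operatorname{Iso}(V)$ in the uniform norm. As $\operatorname{Iso}(V)$ is compact, this continuous bijection is a homeomorphism. ∎

### 4. Rates determined up to a time shift

Direct differentiation of Eq. (5) gives the two Miura identities [18–20]

$$W_{xxx}-6W^2W_x-cW_x=\big(\cosh\theta-\tfrac12\partial_x\big)\big(\mathcal K[\theta]-c\theta_x\big), \tag{B5}$$

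$$V_{xxx}-6VV_x-cV_x=(2W-\partial_x)\big(W_{xxx}-6W^2W_x-cW_x\big). \tag{B6}$$

With $c=0$ they show that Eq. (10) conserves $\int_0^LW\,dx=rP/2$ and moves $V$ by the Korteweg–de Vries flow. By (H2) and Theorem 2(b), it conserves the size distribution, as stated in Sec. III B.

*Proof of Theorem 2(c).* By (H2), the translates of $V$ exhaust $\operatorname{Iso}(V)$ if and only if $g\le1$. By (H3), this holds if and only if the expression (B6) vanishes for some $c$.

A non-zero element of the kernel of $2W-\partial_x$ has constant sign, whereas the left-hand side of Eq. (B5) has mean zero. A non-zero element of the kernel of $\cosh\theta-\partial_x/2$ grows exponentially and is not periodic. Hence $g\le1$ if and only if

$$\mathcal K[\theta]=c\theta_x\quad\text{for some }c. \tag{B7}$$

Constants satisfy Eq. (B7). Let $\theta$ be non-constant, and write $\theta_x^2=f(\theta)$ on an interval where $\theta_x\ne0$. There, Eq. (B7) is equivalent to $f''-f=12\sinh^2\theta+2c$, that is, to

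$$f=2\cosh2\theta+\alpha_1e^{-\theta}+\alpha_2+\alpha_3e^\theta,\qquad\alpha_2=6-2c .$$

Since $\theta_x=\dot y/y^2$, this reads

$$\dot y^2=y^2\big(1+\alpha_1y+\alpha_2y^2+\alpha_3y^3+y^4\big). \tag{B8}$$

A solution of Eq. (B7) is analytic, so Eq. (B8) and $\theta_{xx}=f'(\theta)/2$ hold everywhere. The minimum $y_2$ and the maximum $y_3$ of $y$ are simple roots of the quartic, since otherwise $\theta$ would be constant. The quartic is negative just outside $[y_2,y_3]$ and positive at $0$ and at infinity. It therefore has two more roots, $y_1\in(0,y_2)$ and $y_4>y_3$, and the product of the four is $1$. This is Eq. (9).

Conversely, Eq. (9) gives Eq. (B7), with one value of $c$, wherever $\theta_x\ne0$. It holds trivially where $\theta$ is locally constant, and hence everywhere by continuity. ∎

### 5. Gaps of the sinusoid

We adapt Ince's argument for Mathieu's equation, see [13].

*Proof of Theorem 3.* After a time shift, $\epsilon=1+r+a\cos\nu t$. The substitution $\psi=\chi\exp(-\int_0^xW\,dx')$ turns $H\psi=E\psi$ into

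$$\ddot\chi-(\epsilon-1)\dot\chi+E\epsilon\chi=0 .$$

Suppose a gap is closed at $E$, so that $E>0$. All solutions then satisfy $\chi(t+P)=\pm e^{rP/2}\chi(t)$ with the same sign, where $P=2\pi/\nu$. They have expansions

$$\chi=\sum_jc_je^{\mu_jt},\qquad\mu_j=\frac r2+i\nu j,$$

with rapidly decaying $c_j$, where $j$ runs over $\mathbb Z$ or $\mathbb Z+\frac12$ according to the sign. With $d_j=(E-\mu_j)c_j$, the equation becomes

$$\big(\mu_j^2-r\mu_j+E(1+r)\big)c_j+\frac a2(d_{j-1}+d_{j+1})=0 . \tag{B9}$$

Take two independent solutions, with coefficients $c_j$ and $\tilde c_j$. Since $c_j\tilde d_j=\tilde c_jd_j$ and $a\neq0$, Eq. (B9) shows that $d_j\tilde d_{j+1}-d_{j+1}\tilde d_j$ is independent of $j$. It tends to zero as $j\to\infty$, so it vanishes.

If $E\ne r/2$, no factor $E-\mu_j$ is zero, and Eq. (B9) is a non-degenerate second-order recurrence for $d_j$. The two solutions are then proportional, which is a contradiction. A gap can therefore close only at $E=r/2$, and for $r=0$ this is excluded by $E>0$. Theorem 2(b) completes the proof. ∎

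## Appendix C: Derivations for the diffusing rate

### 1. Stationary state

*Proof of Theorem 5(a).* The scale density of Eq. (13) is proportional to $y^{-3/2}e^{(y+1/y)/(2r)}$, which is integrable neither at $0$ nor at $\infty$. The speed measure is finite, with normalised density

$$(2\pi ry^3)^{-1/2}\exp\!\Big(-\frac{(y-1)^2}{2ry}\Big). \tag{C1}$$

The diffusion is therefore non-explosive and positive recurrent on $(0,\infty)$, and its stationary version is ergodic and reversible [26].

Eq. (C1) is the inverse Gaussian law with mean $1$ and variance $r$. All its positive and negative moments are finite, and $\langle\epsilon\rangle=1+r$. The drift and diffusion coefficients of $y^2$ also have finite moments of all orders. The Burkholder–Davis–Gundy inequality then gives the bound on the increments. ∎

By Itô's formula,

$$d\theta=(1-y^2+ry)\,dt+2\sqrt{ry}\,dB,\qquad d(1/y)=(y+r-1/y)\,dt-2\sqrt{r/y}\,dB. \tag{C2}$$

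### 2. Size distribution

The rate is chosen so that $W$ in Eq. (5) is formally a white noise in $x$, with mean $r/2$ and strength $r$. This is the ratio at which the density of states in [21–24] is free. The following proof is independent of that observation.

*Proof of Theorem 5(b).* Fix $k>0$ and write $u=kye^\zeta$, as in App. A2. By reversibility, $\hat y(t)=y(-t)$ also solves Eq. (13), with a Brownian motion $\hat B$ in its own filtration. The process $\hat\zeta(t)=\zeta(-t)$ is adapted to that filtration, because $u(-t)$ depends only on $\hat y(t')$ for $t'\le t$. Reversing time in Eq. (A3) and subtracting the first equation of (C2) for $\hat y$ gives

$$d\hat\zeta=-\hat y\,(2k\sinh\hat\zeta+r)\,dt-2\sqrt{r\hat y}\,d\hat B .$$

Let $f$ be smooth, with $f'$ compactly supported. Itô's formula and stationarity give

$$\big\langle y\,\big[2rf''(\zeta)-(2k\sinh\zeta+r)f'(\zeta)\big]\big\rangle=0 . \tag{C3}$$

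Let $\mu$ be the law of $\zeta$ weighted by $y$. It is a probability measure, since $\langle y\rangle=1$. As $f'$ is an arbitrary test function, Eq. (C3) says that $2r\mu'+(2k\sinh\zeta+r)\mu=0$ in the sense of distributions. Hence

$$\mu(d\zeta)\propto\exp\!\Big(-\frac kr\cosh\zeta-\frac\zeta2\Big)\,d\zeta .$$

Multiplying this density by $e^\zeta$ has the same effect as the reflection $\zeta\mapsto-\zeta$. Therefore $\int e^\zeta d\mu=1$, and

$$U(k^2)=k\langle ye^\zeta\rangle=k .$$

Thus $G(z)=1-\sqrt{1-z}$. ∎

### 3. Survival probability

*Proof of Theorem 5(c).* For $\beta>0$, let $Z=-(\rho+\theta)/4+\beta/y$. By Eq. (C2), the drift of $e^Z$ is $e^Z$ times

$$2\beta r-\Big(\frac r8-\beta\Big)y-\frac{\beta(1-2\beta r)}{y}.$$

For small $\beta$ this is at most

$$2\beta r-2\sqrt{\beta(r/8-\beta)(1-2\beta r)}=:-c_1<0 .$$

Then $e^{Z(t)+c_1t}$ is a positive local supermartingale. Its initial value is integrable by Eq. (C1), as $\beta<1/(2r)$. It follows that $\langle e^{Z(t)}\rangle\le Ce^{-c_1t}$.

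Given the rate, the survival probability is at most $\min(1,e^{-\rho})\le e^{-\rho/4}\le y^{1/4}e^Z$. Hence

$$\mathbb P(N(t)>0)\le\mathbb P(y(t)>t)+Ct^{1/4}e^{-c_1t}.$$

The first term also decays exponentially, by Eq. (C1). ∎

### 4. Subcritical standard distributions

*Proof of Corollary 6.* Theorem 4 gives $\langle y\rangle^2=1+r_0$, which is Eq. (14). For a regular modulation it also gives $r=r_0$, so the variance vanishes. The value $r=r_0$ is attained by the constant rate, and Theorem 5 covers $r>r_0=0$. For $r>r_0>0$ we use an exponential tilt of the size.

Take an ergodic modulation of mass $r_1$ and a number $z_*\in(0,1)$. Put $F_*(t)=F(t,z_*)$ and define

$$d\tilde t=F_*\,dt,\qquad\tilde\epsilon=\frac{z_*\epsilon}{F_*^2},\qquad\tilde F(\tilde t,z)=\frac{F(t,z_*z)}{F_*(t)} .$$

A stationary ergodic flow, time-changed by the integral of a positive integrable function, is stationary and ergodic under the law weighted by that function [27]. We therefore weight the law of the modulation by $F_*(0)/G(z_*)$.

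With $I=\int_t^{t+1}\epsilon\,dt'$, the avalanches of size one give

$$1\ge F_*\ge z_*e^{-1}(1-e^{-I}),\qquad\frac1{1-e^{-I}}\le1+\frac1I\le1+\int_t^{t+1}\frac{dt'}\epsilon .$$

So $1/F_*$ has finite moments of all orders, and $\tilde\epsilon$ is an ergodic modulation.

Eq. (4) can be written as

$$\frac{d}{dt}\log F=1-F+\epsilon\Big(1-\frac zF\Big). \tag{C4}$$

Subtracting this equation at $z_*$ from the same equation at $z_*z$ shows that $\tilde F$ satisfies it with rate $\tilde\epsilon$ and time $\tilde t$. For $0<z<1$ we have $1-\tilde F>0$, so by Lemma A1, $\tilde F$ is the generating function for $\tilde\epsilon$. Averaging Eq. (C4) at $z_*$ gives $z_*\langle\epsilon/F_*\rangle=2+r_1-G(z_*)$. The new generating function and mass are therefore

$$\tilde G(z)=\frac{G(z_*z)}{G(z_*)},\qquad2+\tilde r=\frac{2+r_1}{G(z_*)} . \tag{C5}$$

Choose $z_*$ such that $1-\sqrt{1-z_*}=2/(2+r_0)$. The tilt then turns the constant rate $1$ into the constant rate $1+r_0$. By Eq. (C5), it turns the diffusion of Theorem 5 with mass $r_1$ into an ergodic modulation with the same size distribution as the constant rate $1+r_0$. Its mass is $r_0+r_1(1+r_0/2)$, which takes every value above $r_0$ as $r_1$ ranges over $(0,\infty)$. ∎
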